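# Secure Aggregation That Is Private under Every Dropout Pattern: A Phase Transition for the Assignment Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation becomes cheaper when each client shares secrets only with its neighbors in a sparse assignment graph. Privacy is usually proved by showing that the surviving clients are probably connected, but an adversary who chooses the dropouts can always disconnect a sparse graph. We ask how sparse the graph in the protocol of Choi, Sohn, Han and Moon can be if it must be private under *every* dropout pattern and reliable under random dropouts of rate $\rho$. For $n$ clients and fixed $\rho$, the least maximum degree is $\Theta(\log n)$ if $\rho<1/2$, is $\Theta(n^{4/5}\log^{1/5}n)$ if $\rho=1/2$, and is $\Theta(n)$ if $\rho>1/2$. We also find the leading constant below $1/2$, the order throughout the critical window, and the location of the transition when clients collude. The main tool is a tight theorem on contagion in finite graphs. In particular, the least maximum degree of an $n$-vertex graph in which every closed neighborhood starts a complete strict-majority cascade is $\Theta(n^{2/3})$.

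## 1 Introduction

Secure aggregation (Bonawitz et al., 2017) lets a federated learning server add up local models without seeing any one of them. In the original protocol, every two clients exchange keys and secret shares. The CCESA protocol of Choi et al. (2020) restricts these exchanges to the edges of an *assignment graph*, so a client's communication overhead is proportional to its degree.

Choi et al. showed that a round can be private for two reasons. Either the surviving clients are connected, or each of their components keeps a mask that cannot be removed because too few shares came back. Their graph design uses only the first reason. That is not enough against an attacker who knows the graph and can knock out the neighbors of one client.

The second reason suggests a question. *Can a sparse graph be designed so that every way of disconnecting it also destroys the shares needed to exploit the disconnection?* With such a design, each round reveals either the intended sum or nothing.

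**Contributions.** We determine the least maximum degree of such a design, up to constant factors, over all graphs and all choices of secret-sharing thresholds (Theorem 2 and Table 1). If a random fraction $\gamma$ of the clients collude, the transition moves to $\gamma+2\rho=1$ (Theorem 3). Erdős–Rényi graphs meet the requirement only when they are dense (Proposition 1).

The lower bounds concern CCESA as specified, under its own definition of privacy. They identify when the protocol itself must change, and Proposition 2 gives a small change that restores logarithmic degree.

| Analysis | Dropouts covered by privacy | Privacy error | Maximum degree |
|---|---|---|---|
| Complete graph | all | $0$ | $n-1$ |
| Choi et al., $\rho<1/2$ | random | $o(1)$ | $O(\sqrt{n\log n})$ |
| Bell et al., semi-honest | independent of the graph | $o(1)$ | $O(\log n)$ |
| Here, $\rho<1/2$ | all | $0$ | $(2+o(1))\ln n/D_{KL}(\frac12\Vert\rho)$ |
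| Here, $\rho=1/2$ | all | $0$ | $\Theta(n^{4/5}\log^{1/5}n)$ |
| Here, $\rho>1/2$ | all | $0$ | $\Theta(n\sqrt{\rho-1/2})$ |

*Table 1: Guarantees for fixed $\rho$, without collusion and with ideal cryptographic primitives. The last three rows are optimal.*

**Related work.** The closest work is that of Bell et al. (2020), who achieve logarithmic degree with a randomly labeled Harary graph whenever $\gamma+\rho<1$. Their semi-honest analysis bounds the probability that a fixed set of removed clients disconnects the graph. We use their graph below the transition, and show that with the right threshold it has no privacy error and is asymptotically optimal. Their malicious-server protocol and Flamingo (Ma et al., 2023) resist stronger adversaries by adding consistency checks and, in Flamingo, a committee. Zhang et al. (2026) study aggregation over graphs in a different model, where each user recovers its neighbors' sum.

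Our proofs go through threshold contagion. Morris (2000) used the edge cut as a potential to show that, in an infinite graph of bounded degree, no finite set is contagious at a threshold above $1/2$. Centola and Macy (2007) studied cascades seeded by one neighborhood. Extremal work on finite graphs has concentrated on the smallest contagious set (Khoshkhah et al., 2012; Garbe et al., 2016). Here *every* neighborhood must be contagious. At threshold $(1+\sigma)/2$, Morris's argument forces maximum degree $\Omega(n\sigma)$. We improve this to $\Omega(n\sqrt\sigma)$ and give a matching construction.

## 2 Background

**Notation.** Let $G$ be a graph on $V=[n]$. We write $N(u)$ for the neighborhood of $u$, $N[u]=N(u)\cup\{u\}$, $d_u=|N(u)|$, $d_S(u)=|N(u)\cap S|$, and $\Delta$ for the maximum degree. The number of edges leaving $S$ is $f(S)$. This function is submodular: $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$.

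**The CCESA protocol.** A *design* is a graph $G$ with integer thresholds $1\le t_u\le d_u+1$. Client $u$ hides its model $\theta_u$ under a self-mask and under pairwise masks agreed with its neighbors. It deals $t_u$-out-of-$(d_u+1)$ shares of two secrets to $N[u]$: the seed of its self-mask and the key behind its pairwise masks.

A *dropout pattern* is a chain $V\supseteq V_1\supseteq V_2\supseteq V_3\supseteq V_4$. These are the clients that respectively advertise keys, deal shares, send masked models and return shares. Seed shares are returned for members of $V_3$, and key shares for members of $V_2\setminus V_3$.

A round is *reliable* if the server obtains $\sum_{u\in V_3}\theta_u$. It is *private* if an eavesdropper who reads all messages learns nothing about the sum over any nonempty proper subset of $V_3$. As in Choi et al., the server follows the protocol and the primitives are treated as ideal.

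**Known conditions.** Client $u$ is *informative* if $|N[u]\cap V_4|\ge t_u$. For $K\subseteq V_3$, let $K^+$ consist of $K$ and its neighbors in $V_2$. We use Theorems 1 and 2 of Choi et al.:

- **(R)** A round is reliable if and only if every client in $V_3^+$ is informative.
- **(P)** A round fails to be private if and only if $G[V_3]$ has at least two components and, for some component $K$, every client in $K^+$ is informative.

The reason for (P) is that masks on edges inside $V_3$ stay hidden. Each component therefore reveals at most its own sum, and does so exactly when all its other masks can be removed.

## 3 Suggested assignment graphs

**The ring.** For $2r<n$, place the clients on a cycle and join each to the $r$ nearest clients on either side. This is the Harary graph. We give every client the threshold $r+2$.

**The hub chain.** Let $s\ge1$ be an integer, put $z=(sn^2)^{1/3}$, and suppose $n>45z$. Let $L=\lceil n/z\rceil$.

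1. The *hub* $H$ has $s$ vertices for each two-element subset of $\{4,\dots,L\}$. For $i\ge4$, let $H_i$ consist of the hub vertices whose subset contains $i$. Put $H_1=H_2=H_3=H$.
2. The *blocks* $B_1,\dots,B_L$ have sizes $n_1=n_2=\lceil6z\rceil$ and
$$n_{i+1}=n_{i-1}+|H_i|-s\qquad(2\le i<L).\tag{1}$$
3. Join each $B_i$ completely to $H_i$, and join consecutive blocks completely. There are no other edges.
4. Keep only the first $n$ vertices in the order $H,B_1,B_2,\dots$.

The sets $H_i$ intersect pairwise, as in the mutual exclusion scheme of Maekawa (1985):
$$|H_i\cap H_j|\ge s\quad\text{for all }i,j.\tag{2}$$
Thus, when the neighbors of a client in any block drop out, every block loses at least $s$ hub neighbors. Recurrence (1) is tuned so that this loss lets a failure travel down the chain to $B_1$. There it brings down the whole hub, after which it can travel up the chain.

## 4 Theoretical analysis

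### 4.1 Performance metrics

**Definition 1.** A design is *always private* if it is private under every dropout pattern.

Reliability is measured under random dropouts, as in Choi et al. Clients drop out independently, and $\rho$ is the probability that a given client is missing from $V_4$ (their $q_{\rm total}$). Let $P_e^{(r)}$ be the probability of an unreliable round.

**Definition 2.** $D(n,\rho)$ is the least maximum degree of an always private design on $n$ clients with $P_e^{(r)}\le1/n$.

Let $F$ be the event that some client in $V_4$ is not informative. By (R),
$$P(F)\le P_e^{(r)}\le\sum_{u\in V}P\big(d_{V_4}(u)<t_u\big).\tag{3}$$

Throughout, we fix $\rho_0\in(0,1/2)$, write $\rho=\frac12+\varepsilon\in[\rho_0,1-\rho_0]$, and take $n$ large. The rate $\rho$ may depend on $n$, and implied constants may depend on $\rho_0$.

### 4.2 Results for a general assignment graph

Borrowing a term from Mazières (2015), call a nonempty set $Q$ a *quorum* if $|N[u]\cap Q|\ge t_u$ for all $u\in Q$.

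A surviving client $u$ stops being informative once $k_u=d_u-t_u+2$ of its neighbors have dropped out. Define its *margin* $m_u$, and its *lead* with respect to a set $S$, by
$$m_u=2k_u-d_u,\qquad \ell_S(u)=2d_S(u)-d_u.$$
A *cascade* enlarges $S$ one vertex at a time, each time adding some $u\notin S$ with $\ell_S(u)\ge m_u$. This definition makes sense for arbitrary real margins. Leads do not decrease as $S$ grows, and
$$f(S\cup\{u\})=f(S)-\ell_S(u).\tag{4}$$

**Lemma 1.** *The following are equivalent.*

1. *The design is always private.*
2. *Every quorum meets every closed neighborhood.*
3. *For every $v$, some cascade from $N[v]$ reaches $V$.*

*Proof.* Suppose a pattern is not private, and take $K$ from (P). Each $u\in K$ is informative and has $N[u]\cap V_4\subseteq K$. Hence $K\cap V_4$ is a quorum, and it misses $N[v]$ for any $v$ in another component.

Conversely, suppose a quorum $Q$ misses $N[v]$. Take $V_1=\dots=V_4=Q\cup\{v\}$. Then $v$ is isolated, and any component $K$ of $G[Q]$ has $K^+=K$ and consists of informative clients. This pattern is not private, so 1 and 2 are equivalent.

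For $S\ne V$, the set $V\setminus S$ is a quorum exactly when no vertex can be added to $S$. Thus 2 implies 3. Finally, a cascade that starts outside a quorum never enters it, because the first member $u$ to be added would have fewer than $k_u$ neighbors in the current set. Thus 3 implies 2. ∎

The next theorem is purely about graphs.

**Theorem 1.**

*(a) For every $\beta\in(0,1]$ there is $c_\beta>0$ such that the following holds for $n\ge n_0(\beta)$ and $0<\sigma\le1$. If $m_u\ge\max\{1,\sigma d_u\}$ for all $u$, and every $N[v]$ starts a cascade reaching at least $\beta n$ vertices, then $\Delta\ge c_\beta\, n\sqrt\sigma$.*

*(b) For all integers $1\le s<n$, there is an $n$-vertex graph with degrees between $s$ and $45(sn^2)^{1/3}$ in which, with all margins equal to $s$, every $N[v]$ starts a cascade reaching $V$.*

*Proof sketch.* Full proofs are in Appendices A.1 and A.2. Part (b) uses the hub chain.

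For (a), consider $\beta=1$, and let $\delta$ be the minimum degree. By (4), a cascade from a vertex of degree $\delta$ passes through balanced cuts of size at most $\delta\Delta$. Let $S$ be the smaller side of a minimum cut among those with at least $n/3$ vertices on each side. Some $v\in S$ has at most $3\delta\Delta/n$ neighbors outside $S$, and adding them raises the cut by at most $3\delta\Delta^2/n$. A cascade now adds $\Omega(n)$ vertices while the cut stays balanced, lowering it by $\Omega(\sigma\delta n)$. Minimality forces $\sigma n^2=O(\Delta^2)$.

**Remark 1.** Suppose a vertex becomes infected once a fraction $\phi$ of its neighbors are infected. For $45n^{2/3}\le\Delta<n$, consider connected $n$-vertex graphs of maximum degree at most $\Delta$. By Theorem 1, the largest $\phi$ for which every closed neighborhood can be contagious is
$$\tfrac12+\Theta(\Delta^2/n^2).$$
Taking $\sigma=1/\Delta$ in (a) and $s=1$ in (b) gives the bound $\Theta(n^{2/3})$ for strict majority.

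Privacy thus limits how large the margins can be. Reliability limits how small they can be.

**Lemma 2.** *If $P(F)\le2/n$, then every client with $t_u\ge2$ has*
$$m_u\ge2\varepsilon d_u+\rho_0\sqrt{d_u\ln n}.$$

The proof is in Appendix A.3. A client with $t_u=1$ has $m_u=d_u+2$.

### 4.3 Results for the optimal assignment graph

#### 4.3.1 For asymptotically large $n$

Put $\Delta_c=n^{4/5}(\ln n)^{1/5}$ and $I(\rho)=D_{KL}(\frac12\Vert\rho)=-\frac12\ln\big(4\rho(1-\rho)\big)$.

**Theorem 2.** *Uniformly for $\rho=\frac12+\varepsilon\in[\rho_0,1-\rho_0]$,*
$$D(n,\rho)=\begin{cases}\Theta\big(\min\{\varepsilon^{-2}\ln n,\ \Delta_c\}\big),&\varepsilon<0,\\[2pt] \Theta\big(\max\{n\sqrt\varepsilon,\ \Delta_c\}\big),&\varepsilon\ge0.\end{cases}$$
*For any fixed $\beta\in(0,1]$, the lower bounds persist, with constants depending on $\beta$, if privacy is required only when at most $\beta n$ clients drop out. Moreover, for fixed $\rho<1/2$,*
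$$D(n,\rho)=(2+o(1))\frac{\ln n}{I(\rho)}.$$

*Proof sketch.* The full proof is in Appendix A.4. The ring has margin $0$, which is enough for reliability well below $\rho=1/2$. At $\rho=1/2$, random fluctuations force relative margins $\sigma$ of order $\sqrt{\ln n/\Delta}$. Solving $\Delta\asymp n\sqrt\sigma$ gives $\Delta_c$.

**Remark 2.** The critical window is $|\varepsilon|=O((\ln n/n)^{2/5})$. The statement about $\beta$ shows that aborting rounds with more than a fixed fraction of dropouts does not remove the transition.

#### 4.3.2 For finite $n$

For every $n>2r$ and $\rho<1/2$, Appendix A.4 shows that the ring is always private and satisfies
$$P_e^{(r)}\le n\,\frac{1-\rho}{\rho}\,\big(4\rho(1-\rho)\big)^r.\tag{5}$$
In the setting $n=1000$, $\rho=0.1$ of Choi et al., degree $32$ and threshold $18$ give $P_e^{(r)}<10^{-3}$ with no privacy error. Their prescribed connection probability gives expected degree about $310$.

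### 4.4 Results for the Erdős–Rényi assignment graph

**Proposition 1.** *Fix $\rho$, and let $G\sim G(n,p)$ with $np/\ln n\to\infty$. The following hold with probability tending to one.*

*(a) If $\limsup p<\rho$, then for all thresholds with $P_e^{(r)}\le2/n$, every set $V\setminus N[v]$ is a quorum. No such design is always private.*

*(b) If $p>\rho$ is fixed, some common threshold gives an always private design with $P_e^{(r)}\le1/n$.*

*Proof.* By Chernoff bounds, all degrees are $(1+o(1))np$.

In (a), choose $p_0$ with $\limsup p<p_0<\rho$. Again by Chernoff bounds, any two vertices have at most $(p_0+o(1))np$ common neighbors. Each $u\notin N[v]$ therefore has $\ell_{N[v]}(u)<2\varepsilon d_u\le m_u$, by Lemma 2. So no vertex can be added to $N[v]$.

In (b), take $t=\lceil\tau np\rceil$ with $1-p<\tau<1-\rho$. Each $u\notin N[v]$ has $(1-p+o(1))np<t-1$ neighbors outside $N[v]$, so no quorum misses $N[v]$. Reliability follows from (3) and Hoeffding's inequality. ∎

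**Remark 3.** Part (a) covers the density $\Theta(\sqrt{\log n/n})$ of Choi et al. If $N(v)$ drops out at the start and $t_v\ge2$, the round fails but reveals the sum over $V\setminus N[v]$. If the survivors then repeat the round with the same models on a fresh graph, and all finish, the two sums differ by exactly $\theta_v$.

### 4.5 Results for colluding clients

Let each client belong to a colluding set $C$ independently with probability $\gamma$. Colluders follow the protocol but give the eavesdropper everything they hold. The dropouts may be chosen with knowledge of $G$ and $C$.

The eavesdropper now knows all masks on edges into $C$, and $d_C(u)$ shares of each secret of $u$. What remains is the graph $G-C$ with thresholds $t'_u=t_u-d_C(u)$. Call $C$ *harmless* if all $t'_u\ge1$ and this design is always private. Let $D_\gamma(n,\rho)$ be the least maximum degree of a design with $P_e^{(r)}\le1/n$ for which $C$ is harmless with probability at least $1-1/n$.

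**Theorem 3.** *Fix $\gamma\ge0$ and $\rho>0$ with $\gamma+\rho<1$. Then*
$$D_\gamma(n,\rho)=\begin{cases}\Theta(\log n),&\gamma+2\rho<1,\\ \Theta(\Delta_c),&\gamma+2\rho=1,\\ \Theta(n),&\gamma+2\rho>1.\end{cases}$$

The proof is in Appendix A.5. The barrier comes from identity (4), which relies on shares traveling both ways along each edge. Dealing them one way removes it.

**Proposition 2.** *Fix $\gamma,\rho$ as above. Keep the pairwise masks of the ring, but let client $u$ deal $t$-out-of-$r$ shares to $u+1,\dots,u+r$ only, where $t=\lceil(1+\gamma-\rho)r/2\rceil$. For some $r=O(\log n)$, this protocol has $P_e^{(r)}\le1/n$. With probability at least $1-1/n$ over $C$, it is private for the non-colluding clients under every dropout pattern.*

*Proof.* We have $\gamma<(1+\gamma-\rho)/2<1-\rho$. Take $r$ to be a large multiple of $\ln n$. By Hoeffding's inequality, each of the following holds with probability at least $1-1/n$: every $r$ consecutive clients include at least $t$ random survivors, and every $r$ consecutive clients include fewer than $t$ colluders. The first gives reliability.

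Assume the second, and fix any pattern. Masks on edges inside $V_3\setminus C$ stay hidden. Suppose all self-masks of a component $K$ of $G[V_3\setminus C]$ are exposed. Then each $u\in K$ has a member of $V_4\setminus C$ among its $r$ successors, and that member lies in $K$. So $K$ meets every closed neighborhood and is the only component. Hence, if there are two or more components, each keeps a self-mask and reveals nothing. ∎

## 5 Conclusion

CCESA can be made private under every dropout pattern at logarithmic degree for each fixed dropout rate below one half. At one half the required degree is $\Theta(n^{4/5}\log^{1/5}n)$, and above it the degree is linear. One-way sharing avoids this cost. We have not determined the leading constants at or above the transition, and our model does not cover a server that reports different dropouts to different clients.

## References

- R. Ash. *Information Theory*. Interscience, 1965.
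- J. Bell, K. Bonawitz, A. Gascón, T. Lepoint and M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. *ACM CCS*, 2020.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.
- D. Centola and M. Macy. Complex contagions and the weakness of long ties. *American Journal of Sociology* 113, 2007.
- B. Choi, J. Sohn, D.-J. Han and J. Moon. Communication-computation efficient secure aggregation for federated learning. arXiv:2012.05433, 2020.
- F. Garbe, A. McDowell and R. Mycroft. Contagious sets in a degree-proportional bootstrap percolation process. arXiv:1610.06144, 2016.
- K. Khoshkhah, H. Soltani and M. Zaker. On dynamic monopolies of graphs: the average and strict majority thresholds. arXiv:1202.1146, 2012.
- Y. Ma, J. Woods, S. Angel, A. Polychroniadou and T. Rabin. Flamingo: multi-round single-server secure aggregation with applications to private federated learning. *IEEE S&P*, 2023.
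- M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems* 3, 1985.
- D. Mazières. The Stellar consensus protocol. White paper, 2015.
- S. Morris. Contagion. *Review of Economic Studies* 67, 2000.
- X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji and G. Caire. Information-theoretic secure aggregation over regular graphs. arXiv:2601.19183, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 1(a)

No vertex is isolated, since a cascade from an isolated vertex could not start. Put
$$\kappa=\lceil\log_2(10/\beta)\rceil,\qquad y=\lfloor\beta n/(15\kappa)\rfloor,\qquad x=3\kappa y.$$
For large $n$ we have $\beta n/10\le x\le\beta n/5$. It suffices to prove $\Delta\ge y\sqrt{\sigma/\kappa}$. Suppose this fails. Then
$$\Delta<y\le x/3,\qquad \frac{\kappa^2\Delta^2}{\sigma y}<\frac x3.\tag{6}$$

Let $T_0=V$. While $|T_i|\ge4x$, split $T_i$ into two parts of size at least $x$ with the fewest possible edges between them. Call this number $h_i$, and let $T_{i+1}$ be the smaller part. The process stops at an index $i^*\le\log_2(n/x)\le\kappa$, with $x\le|T_{i^*}|<4x$.

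Let $\delta_i$ be the $y$-th smallest degree among the vertices of $T_i$, with degrees taken in $G$. Then $1\le\delta_0\le\delta_1\le\cdots$.

**Claim 1.** *If $J\supseteq T_i$ and $|J\setminus T_i|\le x$, then $f(J)\ge f(T_i)$.*

This is trivial for $i=0$. Assume it for $i$, and let $J\supseteq T_{i+1}$ with $|J\setminus T_{i+1}|\le x$. Submodularity and the induction hypothesis give
$$f(J)\ge f(J\cap T_i)+f(J\cup T_i)-f(T_i)\ge f(J\cap T_i).$$
The set $J\cap T_i$ has at least $x$ vertices and misses at least $|T_i|/2-x\ge x$ vertices of $T_i$. It therefore sends at least $h_i$ edges to the rest of $T_i$. It also sends at least as many edges out of $T_i$ as $T_{i+1}$ does. Hence $f(J\cap T_i)\ge f(T_{i+1})$.

**Claim 2.** *Suppose $h_j\le\delta_j\Delta$ for all $j<i$. Then there is $v\in T_i$ with $d_v\le\delta_i$ such that every cascade from $N[v]$ contains fewer than $x$ vertices outside $T_i$.*

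For $1\le j\le i$ we have $f(T_j)\le h_0+\dots+h_{j-1}\le\kappa\delta_{j-1}\Delta$. Averaging over the $y$ vertices of smallest degree in $T_i$, we find one, $v$, for which the numbers $a_j=|N(v)\setminus T_j|$ satisfy
$$\sum_{j=1}^i\frac{a_j}{\delta_{j-1}}\le\frac{\kappa^2\Delta}{y}.\tag{7}$$
If the claim fails for $v$, then, since $\Delta<x$, some cascade from $N[v]$ reaches a set $S$ with $|S\setminus T_i|=x$.

Fix $1\le j\le i$ and put $R_j=S\setminus(T_j\cup N[v])$. The set $T_j\cup N[v]$ has cut at most $f(T_j)+a_j\Delta$. Add the vertices of $R_j$ to it in cascade order. By monotonicity of leads and (4), each $u$ lowers the cut by at least $\sigma d_u$. We end at $T_j\cup S$, whose cut is at least $f(T_j)$ by Claim 1. Therefore
$$\sigma\sum_{u\in R_j}d_u\le a_j\Delta.$$
Fewer than $y$ vertices of $T_{j-1}$ have degree below $\delta_{j-1}$, so
$$|R_j\cap T_{j-1}|\le y+\frac{a_j\Delta}{\sigma\delta_{j-1}}.$$
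Every vertex of $S\setminus T_i$ lies in $N(v)$ or in some $R_j\cap T_{j-1}$. By (6) and (7),
$$x\le\Delta+\kappa y+\frac{\kappa^2\Delta^2}{\sigma y}<x.$$
This contradiction proves Claim 2.

We now show by induction that $h_i\le\delta_i\Delta$ for all $i<i^*$. Take $v$ from Claim 2. Some cascade from $N[v]$ reaches at least $5x$ vertices, of which more than $4x$ lie in $T_i$. It starts with at most $\Delta+1\le x$ vertices, so at some moment it contains exactly $x$ vertices of $T_i$. By (4), its cut is then at most $f(N[v])\le\delta_i\Delta$. Thus $h_i\le\delta_i\Delta$.

Claim 2 now applies at $i^*$, and gives a cascade with more than $4x$ vertices in $T_{i^*}$. This is impossible because $|T_{i^*}|<4x$. ∎

### A.2 Proof of Theorem 1(b)

Let $z=(sn^2)^{1/3}$. If $n\le45z$, take the complete graph. Otherwise take the hub chain. In that case $n>45^3$, so $z>10$, and
$$s\le|H|=s\binom{L-3}{2}\le\frac{sn^2}{2z^2}=\frac z2,\qquad\sum_{i=1}^L|H_i|=5|H|.$$
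By (1) and (2), every block size satisfies $6z\le n_i\le6z+1+5|H|\le8.6z$.

Before truncation there are more than $n$ vertices. After truncation, only the last nonempty block can be incomplete, and $B_1,B_2,B_3$ are complete because $n>45z$. We regard missing blocks, including $B_0$, as empty.

Every vertex is adjacent to a complete block, so its degree is at least $s$. A hub vertex is adjacent to at most five blocks. A block vertex is adjacent to at most two blocks and part of $H$. Hence $\Delta\le43z$.

*Step 1: a set containing $H\cup B_1$ cascades to $V$.* Add $B_2,B_3,\dots$ in order. If $B_i$ is not the last block, its vertices have lead at least $n_{i-1}+|H_i|-n_{i+1}=s$. In the last block, the lead equals the degree.

*Step 2: a set containing $B_1\cup B_2\cup B_3$ cascades to $V$.* A hub vertex is adjacent to these three blocks and to at most two others. Its lead is at least $18z-17.2z\ge s$. Add $H$ and apply Step 1.

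*Step 3: every $N[v]$ cascades to $V$.* If $v\in H$, Step 2 applies. Otherwise $v\in B_j$ and $N(v)=B_{j-1}\cup B_{j+1}\cup H_j$. The other vertices of $B_j$ have the same neighbors as $v$, so they can be added. If $j\le2$, the set now contains $H\cup B_1$, and Step 1 applies.

If $j\ge3$, add $B_{j-2},B_{j-3},\dots,B_1$ in order. When we reach $B_i$ with $i\ge2$, the current set contains the complete block $B_{i+1}$ and, by (2), at least $s$ vertices of $H_i$. By (1), the lead is at least
$$(n_{i+1}+s)-(n_{i-1}+|H_i|-s)=s.$$
For $B_1$, the lead is at least $n_2-|H|\ge s$. Step 2 now applies. ∎

### A.3 Proof of Lemma 2

For $X\sim\mathrm{Bin}(d,\rho)$ with $d\ge1$, and an integer $0\le k\le d$,
$$P(X=k)\ge\frac{e^{-dD_{KL}(k/d\Vert\rho)}}{\sqrt{2d}}\ge\frac1{\sqrt{2d}}\exp\Big(-\frac{(k-\rho d)^2}{\rho(1-\rho)d}\Big).$$
The first inequality is the standard binomial coefficient estimate (Ash, 1965, Lemma 4.7.1). The second follows from $\ln a\le a-1$.

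Since $t_u\ge2$, we have $1\le k_u\le d_u$. Put $k=\max\{k_u,\lceil\rho d_u\rceil\}\le d_u$. The event $F$ occurs if $u$ survives and exactly $k$ of its neighbors drop out. Hence
$$\frac2n\ge\frac{\rho_0}{\sqrt{2n}}\exp\Big(-\frac{(k-\rho d_u)^2}{\rho_0^2d_u}\Big).$$
For large $n$, this gives $k-\rho d_u\ge\frac{\rho_0}2\sqrt{d_u\ln n}>1$. In particular $k=k_u$, and the lemma follows from $m_u=2k_u-d_u$. ∎

### A.4 Proof of Theorem 2

Write $\varepsilon_+=\max\{\varepsilon,0\}$ and $M=\max\{\Delta_c,n\sqrt{\varepsilon_+}\}$. Let $X_u\sim\mathrm{Bin}(d_u,\rho)$ count the dropped neighbors of $u$. The event $d_{V_4}(u)<t_u$ in (3) is the event $X_u\ge k_u-1$.

**Upper bound from the ring.** Here $k_u=r$ and $m_u=0$. Starting from $N[v]$, add $v+r+1,v+r+2,\dots$ in order. Each has its $r$ predecessors in the current set, so the ring is always private by Lemma 1.

For $\rho<1/2$, put $\lambda=(1-\rho)/\rho>1$. Markov's inequality gives
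$$P(X_u\ge r-1)\le\lambda^{1-r}\,\mathbb E\lambda^{X_u}=\lambda\big(4\rho(1-\rho)\big)^r,$$
which proves (5). Thus $r=\lceil\ln(\lambda n^2)/(2I(\rho))\rceil$ suffices, provided $2r<n$. Since $I(\rho)\ge2\varepsilon^2$, we get $D=O(\varepsilon^{-2}\ln n)$ whenever $\varepsilon^{-2}\ln n\le\Delta_c$. For fixed $\rho<1/2$, we get $D\le(2+o(1))\ln n/I(\rho)$.

**Upper bound from the hub chain.** We show that $D\le450M$ for every $\varepsilon$. Put $W=M^3/n^2$ and $s=\lfloor1000W\rfloor$. By the definition of $M$, each of $1$, $\varepsilon_+M$ and $\sqrt{M\ln n}$ is at most $W$.

If $s\ge n$, then $n\le10M$, and the complete graph with all thresholds equal to $2$ suffices. Otherwise take the graph of Theorem 1(b), which has $\Delta\le450M$, and choose the thresholds so that $k_u=\lceil(d_u+s)/2\rceil$. This is a design because $d_u\ge s$. It is always private because $\ell_S(u)\ge s$ is equivalent to $d_S(u)\ge k_u$. Moreover,
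$$2+2\varepsilon_+\Delta+2\sqrt{\Delta\ln n}\le(2+900+43)W\le s.$$
Hence $k_u-1\ge\rho d_u+\sqrt{\Delta\ln n}$. By Hoeffding's inequality, each term of the sum in (3) is at most $n^{-2}$.

**Lower bounds.** Assume only that $P(F)\le2/n$ and that the design is private whenever at most $\beta n$ clients drop out. Privacy with no dropouts implies $\Delta\ge1$.

Suppose a maximal cascade from $N[v]$ stops at a set $S$ with $|S|<\beta n$. Then $V\setminus S$ is a quorum. The pattern in the proof of Lemma 1 violates privacy with fewer than $\beta n$ dropouts, a contradiction. So every $N[v]$ starts a cascade reaching at least $\beta n$ vertices.

If $\varepsilon<0$ and $\Delta\ge\rho_0^2\ln n/(16\varepsilon^2)$, the required bound already holds. In every other case, Lemma 2 and the value $m_u=d_u+2$ for $t_u=1$ show that all margins are positive integers with $m_u\ge\sigma d_u$, where
$$\sigma=\min\Big\{1,\ 2\varepsilon_++\frac{\rho_0}2\sqrt{\frac{\ln n}{\Delta}}\Big\}.$$
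Theorem 1(a) gives $\Delta^2\ge c_\beta^2n^2\sigma$. If $\sigma=1$, then $\Delta=\Omega(n)$. Otherwise both $\Delta=\Omega(n\sqrt{\varepsilon_+})$ and $\Delta^{5/2}=\Omega(n^2\sqrt{\ln n})$. In either case $\Delta=\Omega(M)$.

**The leading constant.** Fix $\rho<1/2$ and take an optimal always private design, so that $\Delta=O(\ln n)$. Summing (4) along a complete cascade gives
$$\sum_{u\notin N[v]}m_u\le f(N[v])\le\Delta^2.$$
The margins are integers and are at least $-\Delta$. Hence at least $(n-\Delta^2-\Delta-1)/(\Delta+1)$ clients have $m_u\le0$. At most $\Delta^2+1$ vertices lie within distance two of any vertex, so we can greedily choose a set $U$ of $n^{1-o(1)}$ such clients with disjoint closed neighborhoods.

Each $u\in U$ has $k_u\le\lfloor d_u/2\rfloor$. It survives and is not informative with probability at least
$$(1-\rho)\binom{d_u}{\lfloor d_u/2\rfloor}\rho^{\lfloor d_u/2\rfloor}(1-\rho)^{\lceil d_u/2\rceil}\ge\frac{e^{-\Delta I(\rho)}}{2(\Delta+1)}=:\pi.$$
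These events are independent, so $1-e^{-|U|\pi}\le P(F)\le1/n$. Thus $|U|\pi\le2/n$, which gives $\Delta I(\rho)\ge(2-o(1))\ln n$. ∎

### A.5 Proof of Theorem 3

**Lower bounds.** Harmlessness depends only on $C$, and $F$ depends only on $V_4$, so we may couple these two sets as we wish. Label each client independently as colluding with probability $\gamma$, dropped with probability $\rho$, and neither otherwise. Then $C\subseteq V_4$.

With probability at least $1/2$, the set $C$ is harmless and $n'=n-|C|\ge(1-\gamma)n/2$. Some such $C$ therefore has $P(F\mid C)\le2/n\le2/n'$. Given $C$, the other clients drop out independently at rate $\rho'=\rho/(1-\gamma)$. Each is informative in $(G,t)$ exactly when it is informative in $(G-C,t')$.

The lower bounds of Appendix A.4 thus apply to $(G-C,t')$ at rate $\rho'$. Since $\rho'-\frac12$ has the sign of $\gamma+2\rho-1$, they give the three claimed bounds.

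**Upper bounds.** If $\gamma+2\rho>1$, take the complete graph with common threshold $\lceil(1+\gamma-\rho)n/2\rceil$. Except with exponentially small probability, this threshold exceeds $|C|$ and is below $|V_4|$.

Otherwise, let $A$ be a large constant. If $\gamma+2\rho<1$, take the ring graph with $r=\lceil A\ln n\rceil$ and put $s=0$. If $\gamma+2\rho=1$, take the graph of Theorem 1(b) with $s=\lfloor A^3\sqrt{\Delta_c\ln n}\rfloor$, so that $\Delta\le45A\Delta_c$. Put $w=2\sqrt{\Delta\ln n}$. In both cases, for large $A$,
$$(1-\gamma-2\rho)d_u+(1-\gamma)s\ge4w+6\quad\text{for all }u.\tag{8}$$
Choose
$$t_u=\Big\lceil\frac{(1+\gamma)d_u-(1-\gamma)s}{2}+w\Big\rceil+2.$$
By (8), $t_u\le(1-\rho)d_u-w$. Hoeffding's inequality and (3) give $P_e^{(r)}\le n^{-7}$.

For each $v$, fix an order in which $V\setminus N[v]$ can be added to $N[v]$ with all leads at least $s$. For $u\notin N[v]$, let $R$ be the set of neighbors of $u$ that come later in this order, so $|R|\le(d_u-s)/2$. The variable
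$$|R\setminus C|+d_C(u)=|R|+|(N(u)\setminus R)\cap C|$$
has mean $(1-\gamma)|R|+\gamma d_u\le t_u-2-w$. It therefore exceeds $t_u-2$ with probability at most $n^{-8}$. The same bound holds for every $u$ with $R=\varnothing$.

By a union bound, with probability at least $1-1/n$, all $t'_u\ge2$ and $|R\setminus C|\le t'_u-2$ for all these pairs $(v,u)$. For each $v\notin C$, the fixed order restricted to $V\setminus C$ is then a complete cascade in $(G-C,t')$. By Lemma 1, $C$ is harmless. ∎
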